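# On the least magic per layer of quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Koh, Li, Luo and Zhang bound the Rademacher complexity of a quantum circuit by a mean of the $(p,q)$ group norms of its layers. They propose the least such mean, over all depth-$l$ circuits for a given channel, as a resource measure. We ask what this minimum measures and answer in two settings, allowing workspace qubits in both. (i) For arbitrary layers we compute it exactly. At $(p,q)=(1,\infty)$ it is the $l$-th root of the norm of the target, and for all other $p\ge1$ and $q$ it does not depend on the target. (ii) For unitary layers and $p=1$ it is $1+\kappa/l+o(1/l)$, where $\kappa$ is Nielsen's geometric complexity with free Clifford gates. This holds up to a subpolynomial factor for the arithmetic mean, up to a constant for every higher power mean, and exactly for finite $q$ and means of large enough order. The main step is a synthesis theorem: a unitary of $(1,1)$ norm $K$ can be implemented exactly at geometric cost $K^{1+o(1)}$, however many qubits it acts on. The exponent is optimal for subexponential workspace.

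## I. Introduction

Norm-based capacity bounds control a neural network through the sizes of its weight matrices. For rectified linear networks it does not matter whether these sizes are combined by an arithmetic or a geometric mean, because rescaling moves weight between layers without changing the function computed [2].

Bu, Koh, Li, Luo and Zhang [1] developed such bounds for quantum circuits. The weight matrix becomes the matrix of a channel in the Pauli basis, and its group norm measures magic. One of these norms also governs the cost of simulation by Pauli propagation [3]. Channels cannot be rescaled, so the average norm of the layers depends on the circuit chosen. Ref. [1, Remark 6] therefore suggests minimizing over all circuits that realize a given channel. To our knowledge this minimum has not been studied. How thinly can the magic of a channel be spread over many layers, and what does the answer say about the channel?

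We show that noisy layers can share the magic perfectly evenly, whereas for unitary layers the minimum recovers the geometric complexity of Nielsen [4]. The second statement requires an upper bound on complexity in terms of magic. Most known comparisons go in the opposite direction [5–7].

Three earlier results come closest to such a bound. The swap identity of Arrighi, Nesme and Werner [8] builds $U\otimes U^\dagger$ from conjugated one-qubit operators, at a cost proportional to the $(1,\infty)$ norm times the number of qubits. Gosset, Kothari and Zhang [9] bound the $T$-count of a Boolean oracle by a function of its Fourier 1-norm and the error alone. Inverse theorems for stabilizer states and Clifford unitaries [10, 11] apply to every unitary and are dimension-free, but they lose a large power of the norm. Our bound applies to every unitary, is dimension-free, and has exponent $1+o(1)$. Its proof uses the polynomial Freiman–Ruzsa theorem [12] through its extension to moderate doubling [13, 14].

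## II. Main results

Logarithms are to base 2, and $c,c'$ denote positive absolute constants that may change from line to line. Index the Hermitian Pauli operators on $n$ qubits by $x\in G=\mathbb F_2^{2n}$, so that $P_xP_y=(-1)^{[x,y]}P_yP_x$. For $A=\sum_xa_xP_x$, put $\|A\|_{\rm P}=\sum_x|a_x|$.

The representation matrix of a channel $\Phi$ and its group norm [1] are
$$M^\Phi_{zx}=2^{-n}\operatorname{Tr}[P_z\Phi(P_x)],\qquad \|M^\Phi\|_{p,q}=\Big(4^{-n}\sum_z\|M^\Phi_z\|_p^q\Big)^{1/q}.$$
The row $M_z^\Phi$ lists the Pauli coefficients of $\Phi^\dagger(P_z)$. For a circuit $\vec C_l=(\Phi_l,\dots,\Phi_1)$ and $r>0$, the summation depth-norm of [1] is
$$\nu^{(r)}_{p,q}(\vec C_l)=\Big(\frac1l\sum_{i=1}^l\|M^{\Phi_i}\|_{p,q}^r\Big)^{1/r}.$$
The main theorems of [1] use $r=1$.

A channel $\Phi$ on $w\ge n$ qubits *realizes* an $n$-qubit channel $\Psi$ if
$$\Psi(\rho)=\operatorname{Tr}_{\rm work}\Phi\big(\rho\otimes|0\rangle\langle0|^{\otimes(w-n)}\big).$$
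All layers of a circuit act on the same $w$ qubits. This departs from [1, Remark 6], where workspace enters through changes of width. In the normalization of [1], appending a qubit halves the $(1,\infty)$ norm and discarding one doubles it. Keeping the workspace present throughout removes these factors, which are unrelated to magic.

### A. Circuits with arbitrary layers

Let $\nu_l^{\rm ch}(\Psi)$ be the infimum of $\nu^{(r)}_{p,q}$ over depth-$l$ circuits of any width that realize $\Psi$.

**Theorem 1.** Let $l\ge2$, $r>0$, $1\le p<\infty$ and $0<q\le\infty$, and let $\Psi$ be any channel.

(1) For $p=1$ and $q=\infty$, we have $\nu^{\rm ch}_l(\Psi)=\|M^\Psi\|_{1,\infty}^{1/l}$. For every rational $\nu$ at least this large, $\Psi$ is realized by $l$ layers of norm at most $\nu$.

(2) For $p>1$ and $q=\infty$, we have $\nu^{\rm ch}_l(\Psi)=1$.

(3) For $q<\infty$, we have $\nu^{\rm ch}_l(\Psi)=0$.

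In the construction, the first layer applies $\Psi$ and hides its magic under Pauli noise. The other layers correct this noise in equal instalments.

As a consequence, the factor $\nu^l$ in [1, Theorem 3] is necessary. For input states $\rho_1,\dots,\rho_m$, an observable $O$ and uniformly random signs $\epsilon_i$, the Rademacher complexity of a class of channels is $R_S=\frac1m\mathbb E\sup_\Psi|\sum_i\epsilon_i\operatorname{Tr}[O\Psi(\rho_i)]|$.

**Corollary 2.** Let $\nu\ge1$ be rational. The channels realized by depth-$l$ circuits with $\nu^{(r)}_{1,\infty}\le\nu$ are exactly those with $\|M^\Psi\|_{1,\infty}\le\nu^l$. On the $m=2^n$ computational basis states, with $O$ the Pauli $\mathsf Z$ on the first qubit, this class satisfies
$$\min\{1,\nu^l/\sqrt m\}\le R_S\le\nu^l\sqrt{8\log m}/\sqrt m .$$

Both results are proved in Appendix A.

### B. Geometric complexity of a single unitary

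For a unitary $W$, define
$$d(W)=\inf\Big\{\sum_j\|H_j\|_{\rm P}:\ W=Ce^{iH_k}\cdots e^{iH_1},\ C\text{ Clifford},\ H_j\text{ Hermitian}\Big\},$$
where $C$ may carry any global phase. This is the distance from $W$ to the Clifford group in the $F_1$ metric of [4]. Let $d_w(\Psi)$ be the infimum of $d(W)$ over $w$-qubit unitaries that realize $\Psi$.

**Theorem 3.** Let $U$ be an $n$-qubit unitary and let $K=\|M^U\|_{1,1}$.

(1) There is a unitary $W$ that implements $U\otimes U^\dagger$ exactly, using at most $2n+3$ ancillas that start and end in $|0\rangle$, with
$$d(W)\le c\,(K-1)\min\big\{n,\ 2^{c\sqrt{\log K}}\big\}.$$

(2) For $K\le1.01$, we have $d(U)\le(K-1)+c(K-1)^2$.

(3) For $n\le w\le c'2^n$, a Haar-random $U$ satisfies $d_w(U)\ge c'2^n/\sqrt w\ge c'K/\sqrt w$ with probability at least $1/2$.

**Corollary 4.** For $0<\varepsilon<1$, every unitary $U$ is realized to diamond-norm error $\varepsilon$ by a mixture of Clifford+$T$ circuits, each with at most $cK^2\,2^{c\sqrt{\log K}}\,\varepsilon^{-1}\log(2/\varepsilon)$ $T$ gates.

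This extends dimension-free $T$-count bounds from Boolean oracles [9] to all unitaries. For Boolean oracles themselves, the bound of [9] is stronger. The proofs are in Appendices B and C.

### C. Circuits with unitary layers

Let $\nu^{\rm u}_{l,w}(\Psi)$ be the infimum of $\nu^{(r)}_{1,q}$ over circuits of $l$ unitary layers on $w$ qubits that realize $\Psi$.

**Theorem 5.** Let $1\le q\le\infty$ and $r>0$, and suppose that some $w$-qubit unitary realizes $\Psi$. Then the limit
$$\kappa_w(\Psi)=\lim_{l\to\infty}l\,\big(\nu^{\rm u}_{l,w}(\Psi)-1\big)$$
exists. It is at most $d_w(\Psi)$ for $q<\infty$, and at most $2d_w(\Psi)$ for $q=\infty$. In the other direction:

(1) For $r>1$, we have $d_{4w+3}(\Psi)\le c_r\kappa_w(\Psi)$, where $c_r$ depends only on $r$. One can take $c_r=1$ for all $r$ above an absolute constant $r_0$.

(2) For $r=1$, writing $\kappa=\kappa_w(\Psi)$, we have
$$d_{4w+3}(\Psi)\le c\,\kappa\min\big\{w,\ 2^{c\sqrt{\log(1+\kappa)}}\big\}.$$

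(3) For $r<1$ and any widths $w'=2^{o(n)}$, there are $n$-qubit unitaries with $\kappa_n(U)\le2^{rn}/r$ and $d_{w'}(U)\ge2^{n-o(n)}$.

In particular, for $q<\infty$ and $r\ge r_0$,
$$\inf_w\kappa_w(\Psi)=\inf_wd_w(\Psi)\qquad\text{for every channel }\Psi .$$
The arithmetic mean used in [1] is the threshold below which the comparison fails. The proof is in Appendix D.

**Remark 6.** The two settings are exponentially far apart. With layers of $(1,\infty)$ norm at most 2, the construction for Theorem 1 realizes every $n$-qubit channel in depth $n$ and width $O(n^2)$. By Theorem 3, a typical unitary needs $\Omega(2^n/n)$ unitary layers of the same norm and width.

## III. Conclusion

We have determined what the least average magic per layer measures. With arbitrary layers, only the $(1,\infty)$ norm survives the minimization, and it divides evenly among the layers. With unitary layers, the leading correction at large depth is geometric complexity.

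Three questions remain open. We do not know whether the subpolynomial factor in Theorem 3 can be removed, which would give a constant-factor equivalence at $r=1$. Our lower bound does not exclude an improvement from exponentially large workspace. Finally, Theorem 3 is an existence statement, and we have not given an efficient procedure for finding the circuit.

## Appendix A: Circuits with arbitrary layers

### 1. The Pauli norm

We use the following facts throughout. The norm $\|\cdot\|_{\rm P}$ dominates the operator norm, is submultiplicative, and is multiplicative under tensor products. It is unchanged by adjoints, by Clifford conjugation and by multiplication with a Pauli operator. A stabilizer projector has norm 1. An example is the projector onto the basis states in an affine subspace.

The norm $\|M^\Phi\|_{1,\infty}$ is the operator norm of $\Phi^\dagger$ with respect to $\|\cdot\|_{\rm P}$, so it is submultiplicative. It is at most $2^n$, because every row has Euclidean norm at most 1. For unitary channels every row has Euclidean norm exactly 1, so $\|M^U\|_{1,q}\ge1$.

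### 2. Correctable noise that hides magic

The next construction is a quantum one-time pad [15] whose key is stored with one flagged erasure. The parity constraint on the flags plays the role of the frustration in a chained Bell inequality [16].

**Lemma 7.** For every integer $N\ge2$ there are channels $\mathcal N_N$ and $\mathcal R_N$, acting on $n$ data qubits and a register of $2nN+N-1$ qubits, with the following properties. Here $Q$ is any Pauli operator on the register.

(1) $\mathcal R_N\mathcal N_N(\rho\otimes|0\rangle\langle0|)=\rho\otimes|0\rangle\langle0|$.

(2) $\mathcal N_N^\dagger(P_u\otimes Q)=\lambda\,P_u\otimes Q$, where $|\lambda|\le1$ always and $|\lambda|\le1-1/N$ for $u\neq0$.

(3) $\mathcal R_N^\dagger(P_u\otimes Q)=\langle0|Q|0\rangle\,P_u\otimes g_u$, where $g_0=I$. For $u\ne0$, the operator $g_u$ has $2N$ nonzero Pauli coefficients, each of modulus $1/(2N-2)$.

*Proof.* Label the basis states of the register by $y_1,\dots,y_N\in G$ and a string $b\in\{0,1\}^N$ of odd weight. Only $b_1,\dots,b_{N-1}$ are stored. Each of $(-1)^{b_j}$ and $(-1)^{[u,y_j]}$ is then a signed diagonal Pauli operator.

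The channel $\mathcal N_N$ draws $k,k'\in G$ and $J\in\{1,\dots,N\}$ uniformly and independently. It applies $P_k$ to the data. To the register it applies the bit flips that take the all-zero string to the label
$$y_j=k\quad(j\ne J),\qquad y_J=k',\qquad b=e_J .$$
This is a Pauli channel, and
$$\lambda=\mathbb E\,(-1)^{[u,k]+\sum_j[z_j,y_j]+\beta(b)}$$
for some $z_j\in G$ and some function $\beta$, both determined by $Q$. For fixed $J$, the average over $k,k'$ vanishes unless $z_J=0$ and $\sum_jz_j=u$. If $u\ne0$, the second condition forces some $z_j\ne0$, and the value $J=j$ contributes nothing. This proves (2).

The channel $\mathcal R_N$ measures the register and resets it to $|0\rangle$. For each $j$ with $b_j=0$, it applies $P_{y_j}$ to the data with probability $1/(N-1)$. With the remaining probability it applies a uniformly random Pauli operator. This is well defined, because a string of odd weight has at most $N-1$ zeros.

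On the labels produced by $\mathcal N_N$, the correction is always $P_k$, which proves (1). For $u\neq0$,
$$g_u=\frac1{N-1}\sum_{j=1}^N\frac{1+(-1)^{b_j}}2\,(-1)^{[u,y_j]},$$
and the $2N$ Pauli operators in this sum are distinct. This proves (3). ∎

### 3. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Take integers $N_1,\dots,N_k\ge2$, each with its own register. Let the first layer apply $\Psi$ followed by all the $\mathcal N_{N_i}$. Distribute the $\mathcal R_{N_i}$ among the other layers. Conjugations by Pauli operators commute, so each correction cancels its own error and the circuit realizes $\Psi$.

By Lemma 7, the $(p,\infty)$ norm of the first layer is at most
$$\max\Big\{1,\ \|M^\Psi\|_{p,\infty}\prod_i\frac{N_i-1}{N_i}\Big\}.\tag{A1}$$
The norm of a layer containing the corrections indexed by a set $S$ is at most
$$\max\Big\{1,\ \prod_{i\in S}\frac{(2N_i)^{1/p}}{2N_i-2}\Big\}.\tag{A2}$$

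(1) Let $\nu=b/a$ be rational with $\nu^l\ge\|M^\Psi\|_{1,\infty}$. Give each of the last $l-1$ layers the values $N=a+1,\dots,b$. The product in (A2) telescopes to $\nu$. The product in (A1) is $\nu^{-(l-1)}$, so the first layer also has norm at most $\nu$.

Conversely, if $\Phi=\Phi_l\circ\cdots\circ\Phi_1$ realizes $\Psi$, then $\Psi^\dagger(P)=\langle0|\Phi^\dagger(P\otimes I)|0\rangle$. Compression to $|0\rangle$ does not increase $\|\cdot\|_{\rm P}$. Hence
$$\|M^\Psi\|_{1,\infty}\le\prod_i\|M^{\Phi_i}\|_{1,\infty}\le\nu^{(r)}_{1,\infty}(\vec C_l)^l .$$

(2) Choose $N$ with $(2N)^{1/p}\le2N-2$, and repeat this value often enough that (A1) equals 1. All layers then have norm at most 1. No channel has smaller norm, since $\Phi^\dagger(I)=I$.

(3) Take any realization, add $a$ workspace qubits, and completely depolarize them in every layer. Each norm is multiplied by $4^{-a/q}$, which tends to zero. ∎

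*Proof of Corollary 2.* The description of the class follows from Theorem 1(1). As in [1], the upper bound follows from Massart's lemma applied to the $2\cdot4^n$ signed Pauli operators.

For the lower bound, fix the signs and put $a=\min\{1,\nu^l/\sqrt m\}$ and $A=a\operatorname{diag}(\epsilon_1,\dots,\epsilon_m)$. Cauchy–Schwarz gives $\|A\|_{\rm P}\le a\sqrt m\le\nu^l$. Let $\Psi$ measure $\{(I\pm A)/2\}$ and output $|00\cdots0\rangle$ or $|10\cdots0\rangle$ respectively. Then $\Psi^\dagger$ maps every Pauli operator to $0$, $I$ or $A$, and it maps $O$ to $A$. So $\Psi$ lies in the class and has correlation $a$ with the signs. ∎

## Appendix B: The Pauli distribution of a unitary

Fix an $n$-qubit unitary $U$ and put $K=\|M^U\|_{1,1}$. For any Clifford unitary $C$, the matrix of $V=C^\dagger U$ differs from that of $U$ by a signed permutation. Summing its entries by columns gives
$$K=\mathbb E_{u\in G}\|VP_uV^\dagger\|_{\rm P}.\tag{B1}$$

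### 1. Removing a Clifford factor

For a pure state on $k$ qubits, let $e_x$ be its Pauli expectation values and let $p(x)=2^{-k}e_x^2$, which is a probability distribution. Let $F$ be its largest squared overlap with a stabilizer state. We use two known facts.

- $F\ge c\,(\mathbb E_p\,e_x^2)^{224}$ [10, Theorem 22 and Proposition 12].
- $F\ge p(S)$ for every set $S$ of pairwise commuting Pauli operators ([17]; see [10, Proposition 10]).

The passage from stabilizer states to Clifford unitaries in the next lemma is known in other forms [11].

**Lemma 8.** There is a Clifford unitary $C$ such that $V=C^\dagger U=\sum_xv_xP_x$ satisfies
$$v_0\ge\max\{cK^{-448},\ 1-3(K-1)\},\qquad v_0\|V\|_{\rm P}\le K .$$

*Proof.* Let $|\omega\rangle$ be maximally entangled and put $|U\rangle\!\rangle=(U\otimes I)|\omega\rangle$. The Pauli expectation values of this state are $\pm M^U_{zx}$, so $\mathbb E_p|e|^{-1}=K$. Jensen's inequality gives $\mathbb E_pe^2\ge K^{-2}$, and hence $F\ge cK^{-448}$.

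The squared expectation values of two anticommuting Pauli operators sum to at most 1. So, as in [17], those with $e^2>1/2$ commute pairwise. Since $K-1\ge(\sqrt2-1)\,p(e^2\le1/2)$, we also have $F\ge1-3(K-1)$.

A bipartite stabilizer state is equivalent, under local Clifford unitaries, to Bell pairs and copies of $|0\rangle$ [18]. An optimal stabilizer state therefore has the form $2^{j/2}(C_1\Pi C_2\otimes I)|\omega\rangle$, with $C_1,C_2$ Clifford and $\Pi=|0\rangle\langle0|^{\otimes j}\otimes I$. Thus
$$\sqrt F=2^{j/2-n}\,\big|\operatorname{Tr}[(C_1\Pi C_2)^\dagger U]\big|\le2^{-j/2}.$$
The operator $C_1\Pi C_2$ is an average of Clifford unitaries. One of them satisfies $2^{-n}|\operatorname{Tr}[C^\dagger U]|\ge2^{-j/2}\sqrt F\ge F$. Adjust its phase so that $v_0>0$.

Finally, $\mathbb E_uP_uV^\dagger P_u=v_0I$, so $v_0V=\mathbb E_u(VP_uV^\dagger)P_u$. Now apply (B1). ∎

### 2. Magic bounds the doubling constant

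Write $\mathbb H$ for Shannon entropy and $\mathbb I$ for mutual information. For a random vector $X$ over $\mathbb F_2$ with an independent copy $X'$, put
$$D(X)=\mathbb H(X+X')-\mathbb H(X)=\mathbb I(X':X+X').$$

**Lemma 9.** If $\Pr[X=x]=|v_x|^2$, then $\mathbb H(X)\le2\log\|V\|_{\rm P}$ and $D(X)\le\log K$.

*Proof.* The first claim is Jensen's inequality applied to $\mathbb H(X)=2\,\mathbb E\log(1/|v_X|)$.

The coefficient of $P_y$ in $VP_uV^\dagger P_u$ is
$$a_y(u)=\sum_x\omega_{x,y}\,v_{x+y}\bar v_x\,(-1)^{[u,x]},\qquad|\omega_{x,y}|=1.$$
Put $m(y)=\mathbb E_u|a_y(u)|$. By (B1), $\sum_ym(y)=K$. Every Fourier coefficient of $a_y$ has modulus at most $m(y)$, so $m(x+x')\ge|v_xv_{x'}|$. Gibbs' inequality now gives
$$\mathbb H(X+X')\le\mathbb E\log\frac K{m(X+X')}\le\mathbb E\log\frac K{|v_Xv_{X'}|}=\log K+\mathbb H(X).\qquad∎$$

### 3. Covering by cosets

The next lemma is not new. It is the moderate-doubling theorem of [13], with the exponential dimension bound of Park [14]. We include a short proof of the form we need, using the polarization tree of [19] and two results from [12].

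**(PFR)** [12, Theorem 1.8, with both variables equal.] For every random vector $B$ over $\mathbb F_2$ there is a subspace $L$ with
$$2\,\mathbb H(B\bmod L)+\dim L-\mathbb H(B)\le11D(B).$$
Since $\mathbb H(B)\le\mathbb H(B\bmod L)+\dim L$, this implies, for $0\le\eta\le1$,
$$\mathbb H(B\bmod L)+\eta\dim L\le\eta\,\mathbb H(B)+11D(B).\tag{B2}$$

**(BSG)** [12, Lemma A.2.] If $T_3=T_1+T_2$ over $\mathbb F_2$, then
$$\mathbb E_{t\sim T_3}D(T_1\mid T_3=t)\le3\,\mathbb I(T_1:T_2)+2\,\mathbb H(T_3)-\mathbb H(T_1)-\mathbb H(T_2).$$

**Lemma 10.** For every random vector $X$ over $\mathbb F_2$ and $0<\varepsilon\le1/2$, there is a subspace $L$ with
$$\dim L\le2^{c/\varepsilon}\,\mathbb H(X),\qquad(1-\varepsilon)\,\mathbb H(X\bmod L)\le D(X).$$

*Proof.* Put $\eta=\varepsilon/2$ and $J=\lceil136/\varepsilon\rceil$. Let $\Sigma$ be a sum of $4^J$ independent copies of $X$. Choose $L$ to minimize $\mathbb H(\Sigma\bmod L)+\eta\dim L$. Comparison with the zero subspace gives $\dim L\le4^J\mathbb H(X)/\eta$.

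Pass to the quotient by $L$. By data processing this does not increase $D(X)$. It remains to prove $(1-\varepsilon)\mathbb H(X)\le D(X)$ in the quotient, and we may assume $\mathbb H(X)>0$.

By minimality, $\mathbb H(\Sigma\mid\Sigma\bmod L')\le\eta\dim L'$ for every subspace $L'$ of the quotient. Conditioning on the other summands gives the same bound for a sum $Y$ of at most $4^J$ copies. Hence, for any side information $Z$,
$$\mathbb H(Y\mid Z)-\mathbb H(Y\bmod L'\mid Z)\le\eta\dim L'.\tag{B3}$$

*The tree.* A node is a jointly distributed pair, written $(Y\mid Z)$. The root is $X$ with no side information. The children of a node are formed from two independent copies:
$$(Y\mid Z)^+=(Y_1+Y_2\mid Z_1,Z_2),\qquad(Y\mid Z)^-=(Y_1\mid Y_1+Y_2,Z_1,Z_2).$$
Every node of depth at most $2J$ satisfies (B3). Write $h=\mathbb H(Y\mid Z)$, and use superscripts for the values at descendants. Then $h^++h^-=2h$ and $h^+\ge h$. Put $s=h^-$, so that $0\le s\le h$.

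Take four independent copies of a node of depth at most $2J-2$, and set
$$T_1=Y_1+Y_2,\quad T_2=Y_1+Y_3,\quad T_3=Y_2+Y_3,\quad\Omega=(Y_1+\dots+Y_4,\,Z_1,\dots,Z_4).$$
The descendant $+-$ is $(T_1\mid\Omega)$. By symmetry, $\mathbb H(T_i\mid\Omega)=s^+$ for all $i$, and $\mathbb I(T_i:T_j\mid\Omega)$ has a common value $\iota$ for $i\ne j$. Since $h^{-+}=\mathbb H(T_2\mid T_1,\Omega)=s^+-\iota$, we obtain
$$s^++s^-=2s+\iota.\tag{B4}$$
In particular $s^+\ge s$, because $s^-\le h^-=s$.

*A bound on $s^{+-}$.* Let $B$ be $T_1$ conditioned on a value of $(\Omega,T_3)$. Averaged over that value, $\mathbb H(B)$ equals $s^+-\iota$. The average of $D(B)$ is at most $3\iota$, by (BSG) applied for each value of $\Omega$.

Let $(\tilde T\mid\tilde\Omega)$ be an independent copy of $(T_1\mid\Omega)$, and let $L'$ be the subspace that (B2) gives for $B$. Data processing, (B3) and (B2) yield
$$\begin{aligned}\mathbb H(\tilde T+B\mid\tilde\Omega)-\mathbb H(B)&=\mathbb I(\tilde T:\tilde T+B\mid\tilde\Omega)\\&\ge\mathbb H(\tilde T\bmod L'\mid\tilde\Omega)-\mathbb H(B\bmod L')\\&\ge s^+-\eta\,\mathbb H(B)-11D(B).\end{aligned}$$
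The average of $\mathbb H(\tilde T+B\mid\tilde\Omega)$ is at most $\mathbb H(\tilde T+T_1\mid\tilde\Omega,\Omega)=2s^+-s^{+-}$. Averaging the display therefore gives
$$s^{+-}\le\eta s^++34\iota.\tag{B5}$$

*Iteration.* Let $\sigma_j$ be the largest ratio $s/h$ among nodes of depth at most $2j$ with $h>0$. For $j<J$, take a node attaining $\sigma_j$. By (B4), $\iota\le2(\sigma_{j+1}-\sigma_j)h$.

Over its four grandchildren the values of $h$ sum to $4h$. The values of $s$ sum to at least $4s+2\iota$, because the identity (B4) holds at every node. Bound the grandchild $+-$, whose entropy is $s^+$, by (B5), and bound the other three using $\sigma_{j+1}$:
$$4\sigma_jh+2\iota\le\sigma_{j+1}(4h-s^+)+\eta s^++34\iota .$$
Hence $(\sigma_{j+1}-\eta)s^+\le68(\sigma_{j+1}-\sigma_j)h$.

Suppose that $\sigma_0>\varepsilon$. Then $\sigma_{j+1}-\eta\ge\sigma_{j+1}/2$ and $s^+\ge\sigma_jh$, so $1/\sigma_j-1/\sigma_{j+1}\ge1/136$. Summing over $j<J$ gives $1/\sigma_0>1/\varepsilon$, a contradiction. Thus $\sigma_0\le\varepsilon$, which says that $\mathbb H(X)-D(X)\le\varepsilon\,\mathbb H(X)$. ∎

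**Corollary 11.** Let $K\ge1.01$ and $0<\varepsilon\le1/2$, and let $V$ be as in Lemma 8. There is a union $A$ of at most $K^{1+6\varepsilon}$ cosets of a subspace of dimension at most $2^{c/\varepsilon}\log K$ such that $\sum_{x\in A}|v_x|^2\ge\varepsilon$.

*Proof.* Lemmas 8 and 9 give $\mathbb H(X)\le c\log K$ and $D(X)\le\log K$. Take $L$ from Lemma 10, and put $b=(1-\varepsilon)^{-2}\log K\le(1+6\varepsilon)\log K$. Let $A$ be the union of the cosets of probability at least $2^{-b}$. There are at most $2^b$ of them. By Markov's inequality, $\Pr[X\notin A]\le\mathbb H(X\bmod L)/b\le1-\varepsilon$. ∎

## Appendix C: Synthesis of a single unitary

### 1. The circuit

Define $\operatorname{len}(W)$ in the same way as $d(W)$, but with $C=I$. Both quantities are subadditive under products and invariant under inversion, and $d\le\operatorname{len}$. We need two further rules.

- A Hermitian unitary $R$ equals $e^{i\pi(I-R)/2}$, so $\operatorname{len}(R)\le\pi\|R\|_{\rm P}$.
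- Controlling $W$ on a stabilizer projector $\Pi$ of other qubits does not increase $\operatorname{len}$, since it replaces each $H_j$ by $H_j\otimes\Pi$.

The idea is to regard $V$ as an error. Its group commutator with a round of random Pauli checks [20, 21] is cheap. This commutator applies $V^\dagger$, followed by a superposition of Pauli errors tagged with their syndromes. Correcting those errors leaves $V^\dagger$.

**Proposition 12.** Let $V=\sum_xv_xP_x$ be unitary with $\|M^V\|_{1,1}=K$. Let $A$ be a union of $N$ cosets of a subspace $L$, with $\sum_{x\in A}|v_x|^2\ge\varepsilon$. Put
$$t=\min\big\{2n,\ \lceil2\log(|A|\,\|V\|_{\rm P})\rceil+4\big\}.$$
Then there are a unitary $Q$ on $n+t+3$ qubits and a unit vector $\gamma$ such that
$$Q(\psi\otimes|0\rangle)=V^\dagger\psi\otimes\gamma\ \text{ for all }\psi,\qquad\operatorname{len}(Q)\le c\,(tK+N)/\sqrt\varepsilon .$$

*Proof. Step 1: choosing the checks.* Draw $u_1,\dots,u_t\in G$ uniformly among linearly independent tuples. Define the syndrome $f(x)=([u_j,x])_{j\le t}$. For $x\ne0$, and for either value of $t$,
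$$\Pr[f(x)=0]=\frac{2^{2n-t}-1}{2^{2n}-1}\le\big(4|A|\,\|V\|_{\rm P}\big)^{-2}.$$
Put $B=\{x\notin A:f(x)\in f(A)\}$, and consider three conditions:

(a) $f$ is injective on $A$;

(b) $\|V\|_{\rm P}\sum_{x\in B}|v_x|\le1/4$;

(c) $\sum_j\|VP_{u_j}V^\dagger\|_{\rm P}\le4tK$.

Condition (a) fails with probability at most $1/16$. The left side of (b) has mean at most $1/16$. By (B1), the left side of (c) has mean at most $4tK/3$. The three failure probabilities sum to at most $\frac1{16}+\frac14+\frac13<1$. Fix a tuple satisfying all three conditions.

*Step 2: the commutator.* Introduce $t$ syndrome qubits, and let
$$R_j=I\otimes|+\rangle\langle+|_j+P_{u_j}\otimes|-\rangle\langle-|_j,\qquad R=R_t\cdots R_1 .$$
Then $R(P_x\otimes I)R^\dagger=P_x\otimes\mathsf X^{f(x)}$, where $\mathsf X$ is the bit flip. Therefore
$$F_1:=RVR^\dagger V^\dagger=\sum_xv_x\,P_xV^\dagger\otimes\mathsf X^{f(x)} .$$
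Also, $F_1$ is a product of the Hermitian unitaries $R_j$ and $VR_jV^\dagger$. Their norms are at most $2$ and $1+\|VP_{u_j}V^\dagger\|_{\rm P}$ respectively. By (c), $\operatorname{len}(F_1)\le ctK$.

*Step 3: correcting the errors in $A$.* By (a), $f$ is injective on $L$. Choose a linear map $\lambda:\mathbb F_2^t\to L$ with $\lambda(f(x))=x$ on $L$. On the $i$-th coset $A_i$, the vector $x+\lambda(f(x))$ has a constant value $a_i$. The sets $f(A_i)$ are disjoint affine subspaces.

Add a flag qubit. Let $F_2$ first apply $P_{\lambda(e_j)}$ controlled on the $j$-th syndrome bit, for each $j$. Then, for each $i$, let it apply $P_{a_i}$ and flip the flag, controlled on the syndrome lying in $f(A_i)$. These are $t+N$ Hermitian unitaries of norm at most 3, so $\operatorname{len}(F_2)\le c(t+N)$.

The flag is raised exactly for $x\in A\cup B$, and for $x\in A$ the error is removed up to a phase $\omega_x$. Hence
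$$\langle1|_{\rm flag}\,F_2F_1\,|0^t\rangle|0\rangle_{\rm flag}=V^\dagger\otimes|g\rangle+E|0^t\rangle,$$
where, for some labels $y(x)$ and phases $\omega_x$,
$$|g\rangle=\sum_{x\in A}\omega_xv_x|f(x)\rangle,\qquad E=\sum_{x\in B}\omega_xv_x\,P_{y(x)}V^\dagger\otimes\mathsf X^{f(x)} .$$
By (a), $\|g\|^2\ge\varepsilon$. By (b), $\|E\|_{\rm P}\le1/4$.

*Step 4: cancelling the remainder.* The Hermitian operator
$$\Delta=iE\otimes|1\rangle\langle0|_{\rm flag}-iE^\dagger\otimes|0\rangle\langle1|_{\rm flag}$$
has $\|\Delta\|_{\rm P}\le1/2$. Put $F_3=e^{i\arcsin\Delta}=\sqrt{I-\Delta^2}+i\Delta$. The Taylor coefficients of $\arcsin$ are nonnegative, so $\operatorname{len}(F_3)\le\arcsin(1/2)$. Since $\Delta^2$ preserves the flag, $\langle1|F_3|0\rangle_{\rm flag}=-E$.

Add two more qubits, and let
$$F=\big(F_2F_1\otimes|+\rangle\langle+|+F_3\otimes|-\rangle\langle-|\big)\otimes e^{i\phi\mathsf X},\qquad0\le\phi\le\pi/2 .$$
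Then $\operatorname{len}(F)\le c(tK+N)$. Let $\Pi_0$ project onto all $t+3$ ancillas being zero, and let $\Pi_1$ project onto the last three qubits being $100$. The terms in $E$ cancel, and with $\gamma=(g/\|g\|)\otimes|100\rangle$ we get
$$\Pi_1F(\psi\otimes|0\rangle)=\tfrac12\|g\|\cos\phi\;V^\dagger\psi\otimes\gamma\qquad\text{for all }\psi.\tag{C1}$$

*Step 5: amplification.* This step is oblivious amplitude amplification [22]. Take the least integer $k\ge0$ for which $\theta=\pi/(4k+2)$ satisfies $\sin\theta\le\|g\|/2$. Then $k\le c/\sqrt\varepsilon$. Choose $\phi$ so that the coefficient in (C1) is $\sin\theta$.

For a unit vector $\psi$, put $\alpha=F(\psi\otimes|0\rangle)$ and $\beta=V^\dagger\psi\otimes\gamma$. Equation (C1) and its adjoint give
$$\Pi_1\alpha=\sin\theta\,\beta,\qquad F\Pi_0F^\dagger\beta=\sin\theta\,\alpha .$$
On the plane spanned by $\alpha$ and $\beta$, the operators $F\Pi_0F^\dagger$ and $\Pi_1$ therefore act as the projectors onto $\alpha$ and $\beta$. So $F(2\Pi_0-I)F^\dagger(I-2\Pi_1)$ rotates this plane by $2\theta$, moving $\alpha$ towards $\beta$. Since $(2k+1)\theta=\pi/2$, the unitary
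$$Q=\big[F(2\Pi_0-I)F^\dagger(I-2\Pi_1)\big]^kF$$
maps $\psi\otimes|0\rangle$ to $\beta$. The reflections $2\Pi_0-I$ and $I-2\Pi_1$ have norm at most 3, so the bound on $\operatorname{len}(Q)$ follows. ∎

### 2. Upper bounds

*Proof of Theorem 3(2).* Take $V$ from Lemma 8, and put $\delta=K-1\le0.01$ and $b=\|V\|_{\rm P}-v_0$. The lemma gives $v_0\ge1-3\delta$ and
$$v_0b\le\delta+1-v_0^2 .\tag{C2}$$
It follows that $b\le8\delta$. By Parseval's identity, $1-v_0\le1-v_0^2\le b^2\le64\delta^2$. Substituting this back into (C2) gives $b\le\delta+c\delta^2$.

Thus $\|V-I\|_{\rm P}=b+1-v_0$ is at most $\delta+c\delta^2$, and it is below $1/2$. The power series of the logarithm gives $V=e^{iH}$ with $H$ Hermitian and
$$\|H\|_{\rm P}\le-\ln(1-\|V-I\|_{\rm P})\le\delta+c\delta^2.\qquad∎$$

*Proof of Theorem 3(1).* For $K\le1.01$, apply part (2) to both factors. Otherwise $K\le101(K-1)$. Take $V=C^\dagger U$ from Lemma 8 and apply Proposition 12 in one of two ways.

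The choice $A=L=G$ gives $\operatorname{len}(Q)\le cnK$. Alternatively, take $A$ from Corollary 11 with $\varepsilon=(4+\log K)^{-1/2}$. Since $\log\|V\|_{\rm P}\le c\log K$, we then have
$$t\le c\,2^{c\sqrt{\log K}},\qquad N\le K\,2^{6\sqrt{\log K}},\qquad\operatorname{len}(Q)\le cK\,2^{c\sqrt{\log K}} .$$

Now take two data registers that share the ancillas. Apply $Q$ to the second register and then $Q^\dagger$ to the first. Because $Q(V\varphi\otimes|0\rangle)=\varphi\otimes\gamma$, the effect is
$$\varphi\otimes\psi\otimes|0\rangle\ \mapsto\ \varphi\otimes V^\dagger\psi\otimes\gamma\ \mapsto\ V\varphi\otimes V^\dagger\psi\otimes|0\rangle .$$
Finally, $U\otimes U^\dagger=(C\otimes I)(V\otimes V^\dagger)(I\otimes C^\dagger)$, and the Clifford factors cost nothing. ∎

### 3. The lower bound and the $T$-count

Both follow from the random compiler of Campbell [23].

**Lemma 13.** Suppose that $d(W)<\Lambda$, and let $m\ge1$ and $\theta=\Lambda/m$. There are a Clifford unitary $C$ and independent random signed Pauli operators $S_j$ such that $\tilde W=Ce^{i\theta S_m}\cdots e^{i\theta S_1}$ satisfies $\|\mathbb E\tilde W-W\|\le\Lambda^2/m$. The average channel of $\tilde W$ is within $4\Lambda^2/m$ of the channel of $W$ in diamond norm.

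*Proof.* Up to a Clifford factor, $W$ is the evolution for time $\Lambda$ under a piecewise constant Hamiltonian of Pauli norm at most 1. Cut this evolution into $m$ equal slices. The mean Hamiltonian on slice $j$ is a convex combination of signed Pauli operators, so it equals $\mathbb ES_j$ for a suitable $S_j$.

Both the propagator of the slice and $\mathbb Ee^{i\theta S_j}$ lie within $\theta^2/2$ of $I+i\theta\,\mathbb ES_j$. Summing the errors proves the first bound. For channels the generators have diamond norm at most 2, and the same argument gives an error of $4\theta^2$ per slice. ∎

*Proof of Theorem 3(3).* Put $\Lambda=c'2^n/\sqrt w$ and $m=\lceil2\Lambda^2\rceil$. Suppose that a $w$-qubit unitary $W$ realizes $U$ with $d(W)<\Lambda$. Applied to half of $|\omega\rangle$ and a clean workspace, $W$ produces $|U\rangle\!\rangle$ tensored with a state of the workspace. By Lemma 13, some value of $\tilde W$ produces a state whose overlap with this one is at least $1/2$. Its marginal $\rho$ on the data and the reference satisfies
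$$f_\rho(U):=\big\|\rho^{1/2}|U\rangle\!\rangle\big\|\ge1/2 .$$
Counting Clifford unitaries and sequences of signed Pauli operators, we see that $\rho$ belongs to a list of $2^{O(w^2+w\Lambda^2)}$ states that does not depend on $U$.

For fixed $\rho$ and Haar-random $U$, we have $\mathbb Ef_\rho^2=4^{-n}$. Moreover $f_\rho$ is $2^{-n/2}$-Lipschitz in the Hilbert–Schmidt norm. On the unitary group of dimension $2^n$, a $\lambda$-Lipschitz function exceeds its mean by $a$ with probability at most $\exp(-c2^na^2/\lambda^2)$ [24]. Hence $\Pr[f_\rho\ge1/2]\le e^{-c4^n}$ for $n\ge2$.

Since $w^2+w\Lambda^2\le2c'^2\,4^n$, a union bound finishes the proof when $c'$ is small enough. The hypothesis $n\le c'2^n$ then also makes $n$ large. The last inequality in the statement is $K\le2^n$. ∎

*Proof of Corollary 4.* Apply Lemma 13 to the unitary of Theorem 3(1), with $\Lambda=cK2^{c\sqrt{\log K}}$ and $m=\lceil8\Lambda^2/\varepsilon\rceil$. Each rotation is a phase or a Clifford conjugate of a one-qubit rotation. It can therefore be approximated to diamond-norm error $\varepsilon/(2m)$ with $O(\log(m/\varepsilon))$ $T$ gates [25]. ∎

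## Appendix D: Circuits with unitary layers

*Proof of Theorem 5.* Put $\varphi_r(K)=(K^r-1)/r=\int_1^Ks^{r-1}ds$. Let $\Sigma_l$ be the infimum of $\sum_i\varphi_r(\|M^{U_i}\|_{1,q})$ over realizations of $\Psi$ by $l$ unitary layers on $w$ qubits. The sequence $\Sigma_l$ is finite and nonnegative. It is nonincreasing, because identity layers can be added. Since $\nu^{\rm u}_{l,w}(\Psi)=(1+r\Sigma_l/l)^{1/r}$, the limit exists and
$$\kappa_w(\Psi)=\inf_l\Sigma_l .$$

*Upper bound on $\kappa_w$.* Let $H$ be Hermitian with $\|H\|_{\rm P}=\theta\le1$. Expanding the exponentials gives
$$\|e^{-iH}P_ze^{iH}\|_{\rm P}\le1+\|[H,P_z]\|_{\rm P}+O(\theta^2).$$
The commutator term is at most $2\theta$. Its mean over $z$ is at most $\theta$, because each nonidentity Pauli operator anticommutes with half of the $P_z$. So $\varphi_r(\|M^{e^{iH}}\|_{1,q})\le\theta+O_{q,r}(\theta^2)$ for $q<\infty$, and the same holds with leading term $2\theta$ for $q=\infty$.

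Given a realization $Ce^{iH_k}\cdots e^{iH_1}$, split each exponential into $m$ equal layers and let $m\to\infty$. The Clifford layer contributes zero. This proves both upper bounds.

*Lower bounds on $\kappa_w$.* Take a realization $(U_l,\dots,U_1)$, and put $K_i=\|M^{U_i}\|_{1,1}\le\|M^{U_i}\|_{1,q}$. Add a second register of $w$ qubits and $2w+3$ ancillas. If $K_i\le1.01$, implement $U_i$ by Theorem 3(2). Otherwise implement $U_i\otimes U_i^\dagger$ by Theorem 3(1).

The ancillas are restored after each layer, and the second register never becomes entangled with the first. The result therefore realizes $\Psi$ on $4w+3$ qubits. It remains to compare the cost of each layer with $\varphi_r(K_i)$.

(1) For $r>1$ we have $\varphi_r(K)\ge\frac{K-1}2\big(\frac{K+1}2\big)^{r-1}$. The cost of a layer is thus at most $\varphi_r(K)$ times
$$c\,2^{c\sqrt{\log K}}\Big(\frac{K+1}2\Big)^{1-r},$$
which is bounded on $K\ge1$ by a constant $c_r$.

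For $r\ge2$ and $K>1.01$, this factor is at most $c_2\,(1.005)^{2-r}$, which is below 1 for large $r$. For $K=1+\delta\le1.01$, the cost is at most $\delta+c\delta^2$, while $\varphi_r(K)\ge\delta+\frac{r-1}2\delta^2$ for $r\ge2$. So above an absolute constant $r_0$, every layer costs at most $\varphi_r(K_i)$.

(2) Put $\Sigma=\sum_i(\|M^{U_i}\|_{1,q}-1)$. Every $K_i$ is at most $1+\Sigma$, so the total cost is at most $c\,\Sigma\min\{w,2^{c\sqrt{\log(1+\Sigma)}}\}$. Let $\Sigma$ tend to $\kappa_w(\Psi)$.

(3) The one-layer circuit gives $\kappa_n(U)\le\varphi_r(2^n)\le2^{rn}/r$ for every $U$. Theorem 3(3) supplies a unitary with $d_{w'}(U)\ge c'2^n/\sqrt{w'}$. ∎
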